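# Event-Triggered Consensus When Only a Positive Fraction of the Packets Arrives in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article revisits the event-triggered consensus protocol of Garcia, Cao, and Casbeer for single integrators on a fixed directed graph with a spanning tree. Packets are not acknowledged, each link drops and delays them in its own way, and each receiver holds the newest measurement that has reached it. The known guarantee requires a bound on successive dropouts, small delays, and a threshold tuned to the Laplacian spectrum. We show that consensus without Zeno behavior requires none of these. For all parameter values, it suffices that on each link a set of packets of positive lower density arrives within some fixed time. A run of dropouts may thus be proportional to the number of packets already sent. A two-agent example shows that, in general, this growth is optimal up to a power of the iterated logarithm. Under such losses, convergence can be very slow and inter-event times can shrink. We obtain a uniform positive inter-event time in two cases: for bounded dropouts and any delay bound, when the threshold decays slowly enough; and for any positive delivery fraction, with a vanishing-gain variant of the protocol.

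## I. Introduction

Agents that seek consensus over a digital network must decide when to transmit. In event-triggered protocols, an agent broadcasts when its state has moved far enough from the last broadcast value; see the survey [2]. A common choice is to compare this error with an exponentially decaying threshold [3].

Garcia, Cao, and Casbeer [1] studied this rule on directed graphs with *non-consistent* dropouts and delays, where one broadcast can have a different fate on each link. They proved consensus and a positive minimum inter-event time under three restrictions:

- there is a maximum allowable number of successive dropouts (MANSD), as in [4];
- the delays lie below a small bound;
- the decay rate of the threshold lies below the spectral gap of the Laplacian.

Bounds on dropouts or delays also appear in results for interconnected systems [5], double integrators [6], and dynamic triggers [7], [8]. For continuous and sampled-data protocols, consensus is known to survive all bounded delays [9]–[11]. Unbounded outages are harder. Linear averaging tolerates intercommunication intervals that grow at a sufficiently small logarithmic rate [12], and it can fail under faster growth [12], [13, Ch. 7].

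Other control laws behave differently. Ternary protocols reach practical consensus on undirected graphs under jamming that blocks both directions of a link [14], [15]. Agreement on the largest initial value needs only that each link deliver infinitely often. For a single control loop, losses constrained only by their long-run ratio were treated in [16].

In the present paper we keep the protocol of [1] and prove consensus without any of its three restrictions. We require only that each link deliver a positive fraction of its packets within some fixed time. The agents need not know the fraction or the time, and an adversary may choose the losses. To our knowledge, no such guarantee was known for a constant-gain linear protocol on directed graphs. With periodic broadcasts the same control law has no such guarantee: any positive loss rate can defeat it on a long enough cycle.

The proof does not treat the error caused by dropouts as a small disturbance, because that error can be comparable to the disagreement itself. Instead, we show that an agent near an extreme value has recently been almost at rest. Since the threshold decays exponentially, all the packets that this agent has ever sent are then few compared with the number that a substantial move would generate. The channel therefore cannot hide such a move. This observation is the new ingredient; the maximum principle around it is classical [9], [13].

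Section II states the problem, and Section III proves the main theorem. Section IV shows that the dropout condition is nearly optimal. Section V gives the vanishing-gain variant. Section VI compares the protocol with periodic broadcasting, and Section VII concludes.

## II. Preliminaries

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $\|A\|_\infty$ for the largest absolute row sum of a matrix. The iterated logarithm $\log^* z$ is the number of times $\ln$ must be applied to $z\ge0$ to obtain a value at most $1$.

### A. Graph Theory

There are $N\ge2$ agents on a fixed directed graph. A link $(j,i)$ means that $i$ listens to $j$, written $j\in\mathcal N_i$. Let $N_i=|\mathcal N_i|$, $\Delta=\max_iN_i$, and $\mathcal D=\operatorname{diag}(N_i)$, and let $\mathcal L$ be the Laplacian. The graph has a spanning tree if some root $r$ has a directed path to every agent. In that case zero is a simple eigenvalue of $\mathcal L$, and the smallest real part $\lambda_*$ of the other eigenvalues is positive.

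### B. Problem Statement

The protocol of [1] is

$$\dot x_i(t)=-\sum_{j\in\mathcal N_i}\big(\hat x_i(t)-x_{ji}(t)\big),\qquad x_i\in\mathbb R^n. \tag{1}$$

Agent $i$ broadcasts its $k$th packet at time $t_k^i$, and $\hat x_i(t)=x_i(t^i_k)$ on $[t^i_k,t^i_{k+1})$. With $h(t)=\beta\mathrm e^{-\lambda t}$, the events are $t^i_1=0$ and

$$t^i_{k+1}=\min\big\{t>t^i_k:\ \|x_i(t^i_k)-x_i(t)\|=h(t)\ \text{ or }\ t=t^i_k+\bar\delta\big\}. \tag{2}$$

Hence the error $e_i=\hat x_i-x_i$ satisfies $\|e_i\|\le h$. Let $K_i(t)$ be the number of events of agent $i$ in $[0,t]$.

On each link, a packet is either lost or arrives after a nonnegative delay. The first packet initializes the receiver at time $0$. The receiver holds the most recently sent of the packets that have arrived, so

$$x_{ji}(t)=x_j(s_{ji}(t)),$$

where the sending time $s_{ji}(t)\le t$ is nondecreasing in $t$. This is automatic if packets arrive in order; otherwise a sequence number suffices.

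Fix $d\ge0$, and call a packet *timely* on a link if it arrives there with delay at most $d$. The other packets may arrive late or never. Let $1=k_1<k_2<\cdots$ be the indices of the timely packets on a link. We consider three conditions, each of which requires this sequence to be infinite:

$$k_{m+1}-k_m\le\rho\quad\text{for all }m, \tag{3}$$

$$\liminf_{k\to\infty}\tfrac1k\,\#\{m:k_m\le k\}>0, \tag{4}$$

$$k_{m+1}\le R(k_m)\,k_m\quad\text{for all }m,\qquad R(k)=R_0(1+\log^*k)^\alpha . \tag{5}$$

Here $\rho,R_0\ge1$ and $\alpha\ge0$ are constants. Condition (3) is the MANSD assumption. Condition (4) says that the long-run fraction of lost or late packets stays below one.

Clearly (3) implies (4). Also, (4) implies (5) with $\alpha=0$. Indeed, since $k_1=1$, (4) gives $c>0$ such that $k_m\ge m\ge c(k_{m+1}-1)$ for all $m$.

Suppose that packet $k$ is held at time $t\ge d$, and that $k_m\le k<k_{m+1}$. Packet $k_{m+1}$ has not arrived, so $K_j(t-d)<k_{m+1}$. Thus (5) gives

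$$K_j(t-d)\le R(k)\,k,\qquad k=K_j(s_{ji}(t)). \tag{6}$$

We will use the following form of the maximum principle.

**Lemma 1.** *Let $z_1,\dots,z_N$ be locally Lipschitz real functions on an interval starting at $T$, with $z_i(T)\le M$. Suppose that, almost everywhere,*
$$\dot z_i\le\sum_{j\in\mathcal N_i}(y_{ji}-z_i)+g,$$
*where $g\ge0$ is integrable and each $y_{ji}(t)$ is either at most $M$ or equal to $z_j(s)$ for some $s\in[T,t]$. Then $z_i(t)\le M+\int_T^tg$.*

*Proof.* The function $Z(t)=\max\{M,\max_i\max_{[T,t]}z_i\}$ is locally Lipschitz, and $y_{ji}(t)\le Z(t)$. At almost every $t$ with $\dot Z(t)>0$, some $i$ has $z_i(t)=Z(t)$ and $\dot z_i(t)=\dot Z(t)$. Hence $\dot Z\le g$ almost everywhere. $\square$

## III. Decentralized Consensus with Unbounded Dropouts

Define

$$\theta=\min\Big\{\frac12,\frac{\lambda}{2\Delta}\Big\},\qquad P=N(d+1),\qquad U=\Delta\Big(\max_{i,j}\|x_i(0)-x_j(0)\|+\frac{2\Delta\beta}{\lambda}\Big).$$

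**Theorem 1.** *Let the graph have a spanning tree, and let $\beta,\lambda,\bar\delta>0$ and $d\ge0$ be arbitrary. Then the protocol (1)–(2) has the following properties.*

*(a) For any dropouts and delays, there is no Zeno behavior, and*
$$t^i_{k+1}-t^i_k\ge\min\{\bar\delta,\ h(t^i_k+\bar\delta)/U\}. \tag{7}$$

*(b) If every link satisfies (4), or more generally (5) with $\alpha\le\theta^N/2$, then all states converge to a common limit $x^*$. If $\alpha=0$, then $\|x_i(t)-x^*\|=O(\mathrm e^{-c\log^*t})$ for some $c>0$.*

*(c) If every link satisfies (3), then convergence is exponential. Suppose in addition that*
$$\lambda\le \mathrm e^{-\Delta P}/(2P), \tag{8}$$
*or that*
$$\lambda<\lambda_*\ \text{ and }\ (\mathrm e^{\lambda d}-1)G<\lambda,\qquad G=\Delta+\int_0^\infty\mathrm e^{\lambda s}\|\mathcal L\mathrm e^{-\mathcal Ls}\mathcal D\|_\infty ds. \tag{9}$$
*Then $\|x_i(t)-x^*\|=O(\mathrm e^{-\lambda t})$, and all inter-event times are at least some $\tau>0$.*

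*Proof.* We prove the three parts in order.

*Zeno behavior:* The solution is piecewise affine up to the first accumulation point of events, if there is one. Write (1) as
$$\dot x_i=\sum_{j\in\mathcal N_i}(x_{ji}-x_i)-N_ie_i .$$
Apply Lemma 1 to $z_i=\langle v,x_i\rangle$ for each unit vector $v$, with $g=\Delta h$. It shows that any two state values, taken at any times, differ by at most $U/\Delta$. Hence $\|\dot x_i\|\le U$. This gives (7), so events cannot accumulate.

*Counting packets:* If $t^i_{k+1}$ is caused by the threshold, then $\int_{t^i_k}^{t^i_{k+1}}\|\dot x_i\|\ge h(t^i_{k+1})$. On that interval, $h\le\mathrm e^{\lambda\bar\delta}h(t^i_{k+1})$. Adding the events caused by the timer, we obtain
$$K_i(t)\le1+\frac t{\bar\delta}+\mathrm e^{\lambda\bar\delta}\int_0^t\frac{\|\dot x_i(q)\|}{h(q)}\,dq. \tag{10}$$
Conversely, if $s$ is an event time of agent $i$ and $t\ge s$, then
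$$\|x_i(t)-x_i(s)\|\le\big(K_i(t)-K_i(s)+1\big)h(s)\le K_i(t)h(s). \tag{11}$$

*Contraction:* Assume (5) on all links. Let $\mathcal C(t)$ be the set of all values $x_i(q)$ and $x_{ji}(q)$ with $q\ge t$. Its diameter $D(t)$ is finite and nonincreasing. Put $\mu=\lambda/2$ and
$$W(t)=\mathrm e^{-\mu t}\max\Big\{\beta,\ \sup_{0\le q\le t}\mathrm e^{\mu q}D(q)\Big\}.$$
Then $D\le W$ and $h\le W$, so $\|\dot x_i\|\le2\Delta W$. Moreover, for $t'\ge t$,
$$\mathrm e^{-\mu(t'-t)}W(t)\le W(t')\le\max\{\mathrm e^{-\mu(t'-t)}W(t),\,D(t)\}\le W(t). \tag{12}$$
Let $\Phi(T)$ be the first time at which $s_{ji}\ge T$ on every link. It is finite and at least $T$.

We claim that there is a constant $C_1\ge1$, depending only on $N,\Delta,\lambda,\bar\delta,d$, with the following property. Given $T\ge0$ and $\bar R\ge1$, set
$$\epsilon=(2C_1\bar R)^{-2/\theta^N},\qquad \ell=\mu^{-1}\ln(2/\epsilon),\qquad T^+=\Phi(T+2\ell)+P+\ell .$$
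Then
$$\max_jR(K_j(T^+))\le\bar R\quad\Longrightarrow\quad W(T^+)\le(1-\epsilon)W(T). \tag{13}$$

In the proof of this claim, $C$ denotes constants that depend only on $N,\Delta,\lambda,\bar\delta,d$. Until its last step we use only $0<\epsilon\le1/2$, so the choice of $C_1$ is not circular.

Write $w=W(T)$, $T_0=\Phi(T+2\ell)$, and $T_1=T_0+P$. By (12), it suffices to prove $D(T_1)\le(1-\epsilon)w$. Suppose instead that $a,b\in\mathcal C(T_1)$ satisfy $\|a-b\|>(1-\epsilon)w$.

*Step 1: Distance from an extreme value.* Define the affine function
$$\psi(z)=2\epsilon+\langle a-z,a-b\rangle/w^2 .$$
It is $(1/w)$-Lipschitz, and $\psi(a)=2\epsilon$. For $z\in\mathcal C(T)$ we have $\|z-b\|\le w$, so
$$\|z-a\|^2=\|z-b\|^2-\|a-b\|^2+2\langle a-z,a-b\rangle\le2w^2(\psi(z)-\epsilon).$$
Since also $\|z-a\|\le w$ and $\theta\le1/2$, on $\mathcal C(T)$ we have
$$\epsilon\le\psi\le2,\qquad \psi\le2\psi^\theta,\qquad \|z-a\|\le2w\,\psi(z)^\theta . \tag{14}$$

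Put $p_i=\psi(x_i)$ and $p_{ji}=\psi(x_{ji})$. For $t\ge T+\ell$ we have $h(t)\le\epsilon w/2$. Hence $\psi(\hat x_i)\le p_i+\epsilon/2\le p_i+p_{ji}/2$ for each $j\in\mathcal N_i$, and
$$\dot p_i=\sum_{j\in\mathcal N_i}\big(p_{ji}-\psi(\hat x_i)\big)\ge\frac12\sum_{j\in\mathcal N_i}p_{ji}-\Delta p_i .$$
For $T+\ell\le q\le t$, integration gives
$$\mathrm e^{-\Delta(t-q)}p_i(q)+\frac12\sum_{j\in\mathcal N_i}\int_q^t\mathrm e^{-\Delta(t-s)}p_{ji}(s)\,ds\le p_i(t). \tag{15}$$

*Step 2: An agent near $a$ has sent few packets.* We show that
$$K_i(t)h(t)\le Cw\,p_i(t)^\theta\qquad\text{for }t\ge T+2\ell. \tag{16}$$
By (10),
$$K_i(t)h(t)\le(1+t/\bar\delta)h(t)+C\int_0^t\mathrm e^{-\lambda(t-q)}\|\dot x_i(q)\|\,dq .$$
The first term is at most $C\beta\mathrm e^{-\mu t}\le C\epsilon w$.

For $q\le T+\ell$, (12) gives $\|\dot x_i(q)\|\le2\Delta\mathrm e^{\mu(T+\ell-q)}w$. This part of the integral is therefore at most $C\mathrm e^{-\lambda\ell}w\le C\epsilon w$.

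For $q\in[T+\ell,t]$, (14) and $h(q)\le\epsilon w$ give
$$\|\dot x_i(q)\|\le\sum_{j\in\mathcal N_i}\big(\|x_{ji}(q)-a\|+\|x_i(q)-a\|+h(q)\big)\le Cw\sum_{j\in\mathcal N_i}\big(p_{ji}(q)^\theta+p_i(q)^\theta\big).$$
Let $\bar p=p_i(t)$. Since $\lambda\ge\mu+\theta\Delta$, (15) gives
$$\mathrm e^{-\lambda(t-q)}p_i(q)^\theta\le\mathrm e^{-\mu(t-q)}\bar p^{\,\theta}.$$
The inequality $y^\theta\le\bar p^{\,\theta}(1+y/\bar p)$, valid for $y\ge0$, gives
$$\mathrm e^{-\lambda(t-q)}p_{ji}(q)^\theta\le\mathrm e^{-\mu(t-q)}\big(\mathrm e^{-\Delta(t-q)}p_{ji}(q)\big)^\theta\le\bar p^{\,\theta}\Big(\mathrm e^{-\mu(t-q)}+\frac{\mathrm e^{-\Delta(t-q)}p_{ji}(q)}{\bar p}\Big).$$
By (15), the last expression has integral at most $(1/\mu+2)\bar p^{\,\theta}$ over $[T+\ell,t]$. Since $\epsilon\le\bar p^{\,\theta}$, these estimates prove (16).

*Step 3: Crossing a link.* Let $(j,i)$ be a link, let $t\in[T_0+d,T_1]$, and let $s\in[s_{ji}(t),t]$ be an event time of agent $j$. We show that
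$$p_j(t-d)\le C\bar R\,p_j(s)^\theta . \tag{17}$$
If $s\ge t-d$, this follows from (15) and (14). Otherwise, note that $s\ge T+2\ell$ by the definition of $T_0$. Then (11), (6), and (16) give
$$\|x_j(t-d)-x_j(s)\|\le K_j(t-d)h(s)\le\bar RK_j(s)h(s)\le C\bar Rw\,p_j(s)^\theta .$$
The Lipschitz bound on $\psi$ and (14) now give (17). The age $t-s$ of the packet does not enter this estimate.

It follows that, for $t\in[T_0+d+1,T_1]$,
$$p_j(t-d-1)\le C\bar R\,p_i(t)^\theta\qquad\text{for all }j\in\mathcal N_i\cup\{i\}. \tag{18}$$
For $j=i$, use (15) and (14). For $j\in\mathcal N_i$, (15) provides $q\in[t-1,t]$ with $p_{ji}(q)\le2\mathrm e^\Delta p_i(t)$. Apply (17) at time $q$ with $s=s_{ji}(q)$, and then use (15) to pass from time $q-d$ back to $t-d-1$.

*Step 4: Reaching the root.* Let $\mathcal S$ be the finite set consisting of the values $x_j(T_1)$ and the values $x_j(s)$, where $s\in[s_{ji}(T_1),T_1]$ is an event time of $j$ for some link $(j,i)$. Let $p_*=\min_{\mathcal S}\psi$.

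Every value held after $T_1$ either belongs to $\mathcal S$ or was sent after $T_1$. Lemma 1, applied from time $T_1$ to $z_i=-p_i$ with $g=\Delta h/w$, therefore gives
$$\psi\ge p_*-\Delta\epsilon/\lambda\quad\text{on }\mathcal C(T_1).$$
Evaluating at $a$ shows that $p_*\le C\epsilon$. By (17) and (15), some agent $j$ then satisfies
$$p_j(T_1-d-1)\le C\bar R\epsilon^\theta .$$

Follow a path from $r$ to $j$ backwards. Apply (18) exactly $N-1$ times, remaining at $r$ once it is reached. Since $1+\theta+\theta^2+\cdots\le2$, there is a constant $C_1\ge1$ of the required kind such that
$$\psi(x_r(T_0))\le(C_1\bar R)^2\epsilon^{\theta^N}.$$
For the stated value of $\epsilon$, the right side equals $1/4$.

The same bound holds for the function $\psi'$ obtained by exchanging $a$ and $b$. However,
$$\psi+\psi'=4\epsilon+\|a-b\|^2/w^2\ge1$$
everywhere. This contradiction proves (13).

*Convergence:* Constants may now depend on all the data. From (10) and $\|\dot x_i\|\le U$ we get $K_j(t)=O(\mathrm e^{\lambda t})$. Since $\alpha\le1$, we have $R(k)\le R_0k$. On each link $(j,i)$, the first timely packet sent at or after $T$ therefore has index at most $R_0K_j(T)^2$. Packet $k$ is sent by time $k\bar\delta$, so $\Phi(T)=O(\mathrm e^{2\lambda T})$.

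Let $\sigma_0=1$ and $\sigma_{l+1}=\exp(\exp\sigma_l)$, so that $\log^*\sigma_l=2l$. Use (13) with $T=\sigma_l$ and $\bar R=R_0(2l+5)^\alpha$. Then $\ell=O(\ln(l+2))$. For large $l$, we have $T^+\le\sigma_{l+1}$ and $K_j(\sigma_{l+1})\le\sigma_{l+2}$, so the hypothesis of (13) holds. Hence, for some $c>0$ and all large $l$,
$$W(\sigma_{l+1})\le\big(1-c\,l^{-2\alpha/\theta^N}\big)W(\sigma_l).$$
Since $2\alpha/\theta^N\le1$, the product of these factors is zero. Thus $D(t)\to0$, and the states have a common limit. For $\alpha=0$ the factors are constant, which gives the stated rate. This proves (b).

*Bounded dropouts:* Under (3), we have $K_j(t-d)<K_j(s_{ji}(t))+\rho$, and hence $s_{ji}(t)\ge t-d-\rho\bar\delta$. We may take $R\equiv1+\rho$, and then $T^+-T$ is bounded. Exponential convergence follows from (13).

Put $q_{ji}(t)=\max\{s_{ji}(t),t-d\}$ and $c_0=\beta(1+\rho\mathrm e^{\lambda(d+\rho\bar\delta)})$. By (11),
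$$\dot x_i(t)=\sum_{j\in\mathcal N_i}\big(x_j(q_{ji}(t))-x_i(t)\big)+f_i(t),\qquad\|f_i(t)\|\le N_ic_0\mathrm e^{-\lambda t}. \tag{19}$$
We show that each of (8) and (9) gives a constant $V>0$ such that
$$\|\dot x_i(t)\|\le V\mathrm e^{-\lambda t}\quad\text{for all }i\text{ and }t. \tag{20}$$

Assume (8); here the argument is of the standard type [9], [11]. Fix a unit vector $v$ and a time $T\ge d$, and put $z_i=\langle v,x_i\rangle$. Let $\overline M$ and $\underline M$ be the largest and smallest values of the $z_i$ on $[T-d,T]$. Set
$$\omega(T)=\overline M-\underline M,\qquad I(t)=\int_T^{\max\{t,T\}}\Delta c_0\mathrm e^{-\lambda q}dq .$$
Lemma 1 gives $\underline M-I\le z_i\le\overline M+I$ on $[T-d,\infty)$. Replacing $v$ by $-v$ if necessary, assume $\overline M-z_r(T)\ge\omega(T)/2$.

The functions $\zeta_i(t)=\mathrm e^{\Delta(t-T)}(\overline M+I(t)-z_i(t))$ are nonnegative. By (19) and the monotonicity of $I$,
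$$\dot\zeta_i(t)\ge\sum_{j\in\mathcal N_i}\zeta_j(q_{ji}(t))\qquad\text{for }t\ge T.$$
Thus $\zeta_r\ge\omega(T)/2$ from time $T$ on, and this bound crosses each link within time $d+1$. It therefore holds for all agents on $[T+P-d,T+P]$, which gives
$$\omega(T+P)\le\big(1-\tfrac12\mathrm e^{-\Delta P}\big)\omega(T)+2\Delta c_0\mathrm e^{-\lambda T}/\lambda .$$
By (8), the first factor is at most $1-\lambda P<\mathrm e^{-\lambda P}$. So $\omega(T)=O(\mathrm e^{-\lambda T})$ uniformly in $v$, and (20) follows from (19).

Now assume (9). Since zero is a simple eigenvalue of $\mathcal L$, we have $\|\mathcal L\mathrm e^{-\mathcal Lt}\|_\infty=O(\mathrm e^{-\nu t})$ for every $\nu<\lambda_*$. In particular, $G$ is finite. Let $V_T=\sup_{t\le T}\max_i\mathrm e^{\lambda t}\|\dot x_i(t)\|$, which is finite. Omitting Kronecker products with $I_n$, we can write (19) as $\dot x=-\mathcal Lx+\mathcal D\xi$, where
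$$\|\xi_i(t)\|\le\big(c_0+V_T(\mathrm e^{\lambda d}-1)/\lambda\big)\mathrm e^{-\lambda t}\qquad\text{for }t\le T.$$
Variation of constants gives
$$\dot x(t)=\mathcal D\xi(t)-\mathcal L\mathrm e^{-\mathcal Lt}x(0)-\int_0^t\mathcal L\mathrm e^{-\mathcal L(t-s)}\mathcal D\xi(s)\,ds .$$
Hence $V_T\le C'+GV_T(\mathrm e^{\lambda d}-1)/\lambda$, with $C'$ independent of $T$. By (9), $V_T$ is bounded, which is (20).

*Inter-event times:* Integrating (20) gives $\|x_i(t)-x^*\|\le V\mathrm e^{-\lambda t}/\lambda$. It also shows that a threshold event at time $t=t^i_{k+1}$ requires $\beta\mathrm e^{-\lambda t}\le V(\mathrm e^{-\lambda t^i_k}-\mathrm e^{-\lambda t})/\lambda$. Therefore (c) holds with
$$\tau=\min\{\bar\delta,\ \lambda^{-1}\ln(1+\lambda\beta/V)\}.\qquad\square$$

*Remark 1.* Part (b) holds for each channel realization, so it covers adversaries who observe the states. It also covers random channels. Suppose that on each link the delays of packets $2,3,\dots$ form a stationary ergodic sequence in $[0,\infty]$, where $\infty$ denotes a loss, and that they are finite with positive probability. By the ergodic theorem, (4) holds almost surely for a large enough $d$. No moment condition and no independence between links is needed.

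*Remark 2.* Parts (a) and (b) require no knowledge of the graph or the channel. Condition (8) can be met for every $d$, and neither (8) nor (9) involves $\rho$, $\bar\delta$, $\beta$, or the initial state.

*Remark 3.* The constants of [1] are derived for a root without neighbors. In that setting, and in the notation of [1],
$$\|\mathcal L\mathrm e^{-\mathcal Ls}\mathcal D\|_\infty\le L\hat\beta\Big(\sum_iN_i^2\Big)^{1/2}\mathrm e^{-\hat\lambda s}.$$
Hence $\gamma_dG<H_2$ for an agent of maximal degree. The stationary delay bound of [1] reads $\mathrm e^{\hat\lambda d}-1\le\lambda\gamma_d/H_2$, with $\lambda<\hat\lambda\le\lambda_*$. It therefore implies (9).

## IV. Sharpness of the Dropout Condition

Theorem 1 allows a run of order $k(\log^*k)^\alpha$ dropouts after packet $k$ when $\alpha$ is small. The next theorem shows that $\alpha>1$ cannot be allowed in general, and that the form of the rate in Theorem 1(b) cannot be improved. The construction adapts the classical example of two agents that keep exchanging their values [13, Ch. 7].

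**Theorem 2.** *Consider (1)–(2) for two scalar agents that listen to each other, with $0<\lambda<1$, any $\beta,\bar\delta>0$, and no delays.*

*(a) For every $\alpha>1$, there are initial states and dropouts satisfying (5), for some $R_0$, under which consensus fails.*

*(b) There are initial states and dropouts satisfying (4) under which $|x_1(t)-x_2(t)|\ge c\,\mathrm e^{-2\log^*t}$ for some $c>0$, along a sequence $t\to\infty$.*

*Proof.* In (a) we may assume $\alpha\le2$. In (b) put $\alpha=0$. Take $x_1(0)=-x_2(0)=X_0\ge\beta$, and drop the same packets on both links. By symmetry $x_2=-x_1$, so we omit the agent index.

*Dropout pattern:* Let $\eta_m=\frac14(m+1)^{-\alpha}$, $L\ge2/\lambda$, and $T_0=0$. Let $T_{m+1}$ be the first event at or after $T_m+L\mathrm e^{\lambda T_m/2}$. Deliver the packets sent in $[T_m,T_m+\eta_m]$, and drop those sent in $(T_m+\eta_m,T_{m+1})$. Then
$$\lambda T_m/2\ge m,\qquad T_{m+1}-T_m\ge L(m+1).$$
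Also $T_{m+2}\ge\mathrm e^{T_m}$ for large $m$, so
$$m\le2\log^*T_m+O(1). \tag{21}$$

*Amplitude:* Put $X_m=|x(T_m)|$ and $h_m=h(T_m)\le\beta\mathrm e^{-2m}$. Choose $L$ and $X_0$ so large that, for all $m\ge0$,
$$3\mathrm e^{1-L(m+1)}\le\frac{\eta_m}8,\qquad\Big(2+\frac1{1-\lambda}\Big)\beta\mathrm e^{-2m}\le\frac{\eta_m}8X_0\mathrm e^{-m}. \tag{22}$$
We prove by induction that
$$X_{m+1}\ge\mathrm e^{-3\eta_m}X_m. \tag{23}$$
The earlier cases give $X_m\ge X_0\mathrm e^{-m}$, so $h_m\le\eta_mX_m/24$ by (22).

While packets are delivered, $\dot x=-2x-2e$. Hence
$$|x(T_m+\eta_m)-\mathrm e^{-2\eta_m}x(T_m)|\le h_m. \tag{24}$$
The last delivered value $Y$ is within $h_m$ of $x(T_m+\eta_m)$. While packets are dropped, $\dot x=-(x+Y)-e$, so
$$|x(t)+Y|\le3X_m\mathrm e^{-(t-T_m-\eta_m)}+h(t)/(1-\lambda). \tag{25}$$
Together, (22), (24), and (25) give $X_{m+1}\ge(\mathrm e^{-2\eta_m}-\eta_m/4)X_m$. Since $\eta_m\le1/4$, this proves (23).

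*Packet counts:* Let $Z_m=X_m/h_m$. We have $1-\mathrm e^{-2\eta_m}\ge1.2\,\eta_m$. By (11) and (24), at least $\eta_mZ_m$ packets are delivered in $[T_m,T_m+\eta_m]$.

Let $C$ now denote constants independent of $m$. During the delivery stage, $|\dot x|\le CX_m$. Together with (25) and $\lambda<1$, this gives
$$\int_{T_m}^{T_{m+1}}|\dot x|/h\le CZ_m+C(T_{m+1}-T_m).$$
Furthermore $Z_{m+1}\ge\mathrm e\,Z_m$ and $T_{m+1}\le C\mathrm e^{\lambda T_m/2}\le CZ_m$. So (10) yields $K(T_{m+1})\le CZ_m$.

Let $k$ be the index of the last packet delivered before $T_{m+1}$. Since $k\ge\eta_mZ_m$, the next delivered index is at most $C(m+1)^\alpha k$. Since $k\ge T_m/\bar\delta$, (21) shows that (5) holds.

If $\alpha>1$, then $\sum_m\eta_m<\infty$, and (23) gives $\inf_mX_m>0$. This proves (a).

If $\alpha=0$, then at every lost packet the fraction delivered so far is at least $1/(4C)$. Deliveries do not lower this fraction, so (4) holds. Finally, $X_m\ge X_0\mathrm e^{-m}$ and (21) prove (b). $\square$

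*Remark 4.* If all inter-event times were at least $\tau>0$, then summing the thresholds would give $\|x_i(t)-x^*\|=O(\mathrm e^{-\lambda t})$. By Theorem 2(b), the protocol (1)–(2) therefore cannot guarantee a uniform inter-event time under (4) alone.

## V. Uniform Inter-Event Times

A vanishing gain restores the uniform bound, at the price of slower motion. It also permits delays that grow linearly in time. Consider
$$\dot x_i(t)=-\frac1{1+t}\sum_{j\in\mathcal N_i}\big(\hat x_i(t)-x_{ji}(t)\big), \tag{26}$$
where an event occurs as soon as $\|e_i(t)\|=\beta(1+t)^{-\lambda}$ or $1+t=\mathrm e^{\bar\delta}(1+t^i_k)$.

**Corollary 1.** *Let the graph have a spanning tree, and let $\beta,\bar\delta>0$ and $0<\lambda\le1$. For any dropouts and delays, the protocol (26) satisfies*
$$t^i_{k+1}-t^i_k\ge\tau(1+t^i_k)^{1-\lambda}\ge\tau,\qquad\tau=\min\{\bar\delta,\ \beta\mathrm e^{-\lambda\bar\delta}/U\}.$$
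*Suppose also that, for some $\kappa\ge0$, on every link $(j,i)$ the packets $k$ that arrive with delay at most $\kappa(1+t^j_k)$ have positive lower density. Then the states converge to a common limit.*

*Proof.* In the time variable $\sigma=\ln(1+t)$, the protocol is exactly (1)–(2). The channel assumption becomes (4) with $d=\ln(1+\kappa)$, so Theorem 1(b) gives consensus. The bound on the inter-event times follows from (7) and $t^i_{k+1}-t^i_k\ge(1+t^i_k)(\sigma^i_{k+1}-\sigma^i_k)$. $\square$

## VI. Example

This example shows that Theorem 1(b) depends on the error-based trigger. Place $N\ge3$ scalar agents on a directed cycle, with $\mathcal N_i=\{i-1\}$ and indices taken modulo $N$. There are no delays. Let $x_1(0)=0$, let all other initial states equal $1$, and fix $0<\bar\delta<1$.

Divide the packet indices into consecutive blocks of lengths
$$B_m=\lceil2\bar\delta^{-1}\ln(m+5)\rceil,\qquad m=0,1,\dots$$
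In block $m$, the links leaving agents $m+1$ and $m+2$ deliver only the first packet. All other links deliver every packet. Since $B_m\to\infty$ and $B_{m+1}/B_m\to1$, each link has long-run loss rate $2/N$.

Suppose first that the agents use (1) and broadcast periodically, with period $\bar\delta$. In each period, $x_i$ is replaced by $(1-\bar\delta)x_i+\bar\delta x_{i-1,i}$, so all states remain in $[0,1]$. Let $a_m$ and $b_m$ be the states of agents $m+1$ and $m+2$ at the start of block $m$. Throughout that block, agent $m+2$ holds $a_m$ and agent $m+3$ holds $b_m$. Therefore
$$|a_{m+1}-a_m|,\ |b_{m+1}-b_m|\le(1-\bar\delta)^{B_m}\le(m+5)^{-2}.$$
Since $b_0-a_0=1$ and $\sum_m(m+5)^{-2}<1/4$, we have $b_m-a_m>1/2$ for all $m$. Consensus fails. For $N=200$, this happens at a loss rate of one percent.

Now let the agents use (2), with any $\beta,\lambda>0$. By Theorem 1, they reach consensus when the same packet indices are lost. They also do so under every loss pattern with a long-run rate of 99 percent on each link.

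## VII. Conclusions

On a fixed directed graph with a spanning tree, the protocol of [1] reaches consensus without Zeno behavior whenever every link delivers a positive fraction of its packets within a fixed time. This holds for all parameter values, provided that receivers keep the newest measurement. The admissible length of a run of dropouts is optimal in general up to a power of the iterated logarithm. Uniform inter-event times are available under bounded dropouts with (8) or (9), and under any channel with the vanishing-gain variant. The critical exponent of the iterated logarithm remains open, as does the extension to higher-order agents.
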